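# A Dequantized Non-Orthogonal Quantum Eigensolver via Analytic Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a randomized classical algorithm for the overlap and Hamiltonian matrices of the Non-Orthogonal Quantum Eigensolver (NOQE). The references may be arbitrary Slater determinants in unrelated orbital bases, dressed by unitary coupled-cluster or cluster-Jastrow circuits with arbitrary orbital rotations between layers. We assume only that the summed two-body amplitude per orbital is bounded. For every fixed value of this bound and every fixed number of references, the algorithm reaches inverse-polynomial additive accuracy in polynomial time, up to a rephasing of the references that leaves the energies unchanged. Below a universal amplitude threshold, it treats any number of references and also recovers their phases. In these regimes NOQE has no superpolynomial quantum advantage. The proof rests on a zero-free region for counting statistics that requires no light cone, and on a Monte Carlo estimator evaluated in a small exterior algebra.

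## I. Introduction

Molecules with both strong and weak electron correlation are a leading target for quantum computation. The NOQE [1] describes them by several non-orthogonal determinants, each dressed with a unitary correlator. A quantum device estimates the overlap and Hamiltonian matrices, and a classical computer solves the resulting generalized eigenvalue problem.

Much effort has gone into the cost of these estimates. Ren *et al.* [2] used classical shadows to make it linear in the number $M$ of references, at a price exponential in the number $N$ of spin orbitals. Later work improved the dependence on precision [3] and the error analysis [4]. The motivation throughout is that no efficient classical method is known for the matrix elements.

The evidence for their hardness is indirect. Leimkuhler and Whaley [5] proved hardness for relative error and for correlators of polynomial depth, and gave barriers to sampling-based dequantization. However, a quantum device achieves only additive error, and the correlators in NOQE are meant to supply a moderate amount of correlation per orbital.

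Existing classical algorithms do not settle this case. Overlaps can be estimated for block-product states related by free-fermion evolution [6,7]. Diagonal expectation values are accessible for one Jastrow layer [8] and for weakly interacting dynamics [9,10]. For constant-depth qubit circuits, output probabilities can be estimated in polynomial time [13], improving on Refs. [11,12]. Those circuit algorithms use bounded light cones, which a single orbital rotation destroys.

In this work, we show that the NOQE matrices are classically tractable at any bounded correlation strength. We replace the projector onto a reference by $y^K$, where $K$ counts excitations above that reference. The resulting generating function is bounded on the unit disk. We prove that it has no zeros near $y=1$, compute it there, and extrapolate to $y=0$.

Several ingredients have precedents. Interpolation through zero-free regions is due to Barvinok [14], and was applied to quantum mean values in Ref. [11]. Wild and Alhambra [15] used analytic continuation to reach constant evolution times. Commutator bounds linear in the degree of an operator, and the resulting degree truncation, appear in Kuwahara's work on spins [16]. Computing in a small exterior algebra follows extensor coding [17]. The dilation in Appendix B is inspired by Grassmann stochastic quantization [18].

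The paper proceeds as follows. Section II defines the references and states the results. Section III treats weak dressing, and Section IV continues to arbitrary fixed strength. Section V compares with earlier algorithms and describes the limits of the results. Section VI concludes.

## II. NOQE Framework and Main Results

Section II A introduces the parameter that controls the classical cost. Section II B states the two main theorems.

### A. Reference states and their strength

Write $a^\dagger(u)=\sum_pu_pa_p^\dagger$, let $a(u)$ be its adjoint, and put $n(u)=a^\dagger(u)a(u)$. Call a family of vectors *contractive* if the matrix with these columns has operator norm at most one. A *unit interaction* is an operator

$$\sum_x a^\dagger(u_x^1)\,a^\dagger(u_x^2)\,a(u_x^3)\,a(u_x^4) \tag{1}$$

in which each of the four families $(u_x^j)_x$ is contractive. We consider circuits

$$\hat U_Le^{-iV_L}\cdots \hat U_1e^{-iV_1}\hat U_0, \tag{2}$$

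where the $\hat U_l$ are arbitrary orbital rotations. Each $V_l$ is Hermitian and is given as a nonnegative combination of unit interactions. The *strength* $g$ is the sum of all the coefficients.

The strength is controlled by the amplitude per orbital. If $V=\sum v_{pqrs}a_p^\dagger a_q^\dagger a_ra_s$, then $e^{-iV}$ has strength at most $4v$, where

$$v=\max_o\sum_{(p,q,r,s)\ni o}|v_{pqrs}|. \tag{3}$$

To see this, give each term in turn the leftmost subset of $[0,4v]$ of measure $|v_{pqrs}|$ that is unused by terms sharing an orbital with it. The terms covering any one point act on disjoint orbitals, so with their phases they form a unit interaction. Each term adds at most one breakpoint, so the decomposition is efficient.

Thus Eq. (2) includes exact and Trotterized UCCD, cluster-Jastrow circuits, and the low-rank circuits of Refs. [1,2]. Each layer may be evaluated in its own orbital basis. The quantity $v$ does not grow when noninteracting copies of a molecule are added.

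Orbital rotations preserve the form (1), so we can move them all to the right and absorb them into the determinant. A reference of strength $g$ is then $|\psi\rangle=W(1)|\Phi\rangle$, where

$$W(z)=\mathcal T\exp\Big(-iz\int_0^gV(t)\,dt\Big). \tag{4}$$

Here $V(t)$ is Hermitian, piecewise constant, and a convex combination of unit interactions. We abbreviate $W=W(1)$.

### B. Classical cost of the matrix elements

Let $\hat H$ be a number-conserving one- and two-body Hamiltonian, rescaled so that its coefficients have modulus at most one. No locality or weakness of $\hat H$ is assumed. The NOQE energies solve $\mathbf Hc=E\,\mathbf Sc$, with

$$H_{ij}=\langle\psi_i|\hat H|\psi_j\rangle,\qquad S_{ij}=\langle\psi_i|\psi_j\rangle .$$

Throughout, $0<\epsilon\le1/2$. Running times count arithmetic operations and omit a fixed polynomial in the input length. All algorithms are classical and succeed with probability at least $2/3$. Subroutines are amplified by taking medians.

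**Theorem 1 (any fixed strength).** *For every $g$ there is a constant $C(g)$ with the following property. Given $M$ references of strength at most $g$, one can compute matrices $\tilde{\mathbf S},\tilde{\mathbf H}$ in time $(N/\epsilon)^{C(g)M^3}$ such that, for some phases $\theta_1,\dots,\theta_M$ and all $i,j$,*

$$|\tilde S_{ij}-e^{i(\theta_j-\theta_i)}S_{ij}|\le\epsilon,\qquad |\tilde H_{ij}-e^{i(\theta_j-\theta_i)}H_{ij}|\le\epsilon .$$

**Theorem 2 (weak dressing, any number of references).** *There is an absolute constant $g_0>0$ with the following property. For any circuit of strength at most $g_0$, its amplitude between any two Slater determinants can be estimated, phase included, to additive error $\epsilon$ in time $\mathrm{poly}(N/\epsilon)$. For references of strength at most $g_0/2$, all of $\mathbf S$ and $\mathbf H$ can be estimated to this error in time $\mathrm{poly}(NM/\epsilon)$.*

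Rephasing does not change the generalized eigenvalues. If $\mathbf S\succeq\sigma\mathbf 1$ and $M\epsilon\le\sigma/2$, the min–max principle bounds the error in every energy by $2M\epsilon(1+\|\hat H\|)/\sigma$. The classical cost of the energies is therefore polynomial in $1/\sigma$, as the measurement cost is.

Both proofs use one decomposition of $\hat H$. For $p\ne q$, polarization gives

$$a_p^\dagger a_q=\tfrac12\sum_{\omega^4=1}\omega\,n\big((e_p+\omega e_q)/\sqrt2\big). \tag{5}$$

A two-body term is a product of two one-body terms, up to a one-body correction. Hence $\hat H$ is a combination, with bounded coefficients, of $O(N^4)$ products of at most two projectors $1-n(u)$.

## III. Amplitudes of Weakly Dressed References

We first treat determinants whose occupied spaces are nowhere close to perpendicular, and then remove this condition.

### A. Bounded principal angles

**Proposition 3.** *There is an absolute constant $g_0\in(0,1)$ such that the following holds. Let $W$ be as in Eq. (4) with $g\le g_0$. Let $\Phi,\Phi'$ have equal particle number, and let all principal angles between their occupied spaces be at most $\arctan3$. Then $\langle\Phi'|W|\Phi\rangle\ne0$, and this amplitude can be estimated to relative error $\epsilon$ in time $\mathrm{poly}(N/\epsilon)$.*

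The amplitude here may be exponentially small. The proof is in Appendix A.

### B. Arbitrary determinants

*Proof of Theorem 2.* Absorb the orbital rotations into $\Phi$. We may assume equal particle numbers, since otherwise the amplitude vanishes. Choose principal vectors so that, up to known phases, $\Phi$ has orbitals $f_j$ and $\Phi'$ has orbitals $\cos\theta_j\,f_j+\sin\theta_j\,h_j$. Let $J=\{j:\theta_j>\pi/4\}$ and $r=|J|$.

Replace the orbitals of $\Phi'$ indexed by $J$ with $f_j+\bar w_jh_j$. The amplitude becomes a multiaffine polynomial $G(w)=\sum_{S\subseteq J}G_Sw^S$, with $|G_\emptyset|\le1$. By Proposition 3, it has no zeros when all $|w_j|\le3$.

Set the variables in $S$ equal to $w$ and the others to zero. The resulting univariate polynomial has no root of modulus at most $3$, so $|G_S|\le3^{-|S|}$. It follows that

$$|\langle\Phi'|W|\Phi\rangle|\le\prod_{j\in J}\big(\cos\theta_j+\tfrac13\sin\theta_j\big)\le\big(2\sqrt2/3\big)^r .$$

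If the right side is at most $\epsilon$, output zero. Otherwise $2^r\le\epsilon^{-12}$. In that case, expand each of the $r$ orbitals in the basis $(f_j\pm h_j)/\sqrt2$. This gives $2^r$ amplitudes, with coefficients of modulus at most one and principal angles at most $\pi/4$. Estimate each to relative error $2^{-r}\epsilon$.

Finally, $1-n(u)=\frac12(1+e^{i\pi n(u)})$ is an average of two orbital rotations. Every $S_{ij}$ and $H_{ij}$ is therefore a combination of $O(N^4)$ amplitudes of strength at most $g_0$. ∎

## IV. Applying Analytic Continuation to NOQE

At larger strength the amplitude itself can vanish, so we continue a different function. Section IV A defines it, Section IV B performs the continuation, and Section IV C assembles the matrices.

### A. A zero-free generating function

A *counting operator* has the form

$$K=\sum_{p\in A}n(f_p)+\sum_{p\in B}\big(1-n(f_p)\big),$$

with orthonormal orbitals $f_p$ and disjoint sets $A,B$. Its spectrum consists of nonnegative integers. A *dressed projector* is $\Pi=W\,\mathbf 1[K=0]\,W^\dagger$. Both $|\psi_i\rangle\langle\psi_i|$ and $1-n(u)$ are dressed projectors.

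Fix a reference $\psi=W_0\Phi$ and dressed projectors $\Pi_1,\dots,\Pi_m$, with data $(W_l,K_l)$. Suppose all strengths are at most $g$, and take $g\ge1$. Define

$$A_l(z)=W_0(z)^{-1}W_l(z)\,K_l\,W_l(z)^{-1}W_0(z),$$

$$f(z,s)=\langle\Phi|e^{sA_1(z)/m}\cdots e^{sA_m(z)/m}|\Phi\rangle . \tag{6}$$

**Proposition 4.** *There are $\eta>0$, $s_1\in(0,1/2]$ and $C$, depending only on $g$, such that $f(z,s)\neq0$ whenever $\operatorname{dist}(z,[0,1])<\eta$ and $|s|<s_1$. On this domain, the analytic branch $\varphi=\log f$ with $\varphi(z,0)=0$ satisfies $|\varphi|\le CN$.*

The proof is in Appendix B. The domain does not shrink with $N$, and this is what makes the running time polynomial.

### B. Extrapolation

We use a standard interpolation formula.

**Lemma 5.** *Let $h$ be analytic and bounded by $B$ on the unit disk. Let nonzero nodes $w_1,\dots,w_n$ satisfy $|w_j|\le\rho<1$ and $|w_i-w_j|\ge a|i-j|/n$, where $0<a\le1$. There are explicit weights with $|c_j|\le(4e/a)^n$ such that*

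$$\Big|h(0)-\sum_jc_jh(w_j)\Big|\le B\rho^n .$$

*Proof.* Let $b(\zeta)=\prod_j(\zeta-w_j)/(1-\bar w_j\zeta)$. Integrate $b(0)h(\zeta)/(\zeta b(\zeta))$ over circles whose radii tend to one. The residue theorem gives the error bound, with $c_j=-b(0)/(w_jb'(w_j))$. Moreover, $|b(0)/w_j|\le1$ and

$$|b'(w_j)|\ge(a/2n)^{n-1}(j-1)!\,(n-j)!\ge(a/4e)^{n-1}.\qquad∎$$

**Theorem 6.** *The quantity $\langle\psi|\Pi_1\cdots\Pi_m|\psi\rangle$ can be estimated to additive error $\epsilon$ in time $(N/\epsilon)^{C(g)m^2}$.*

*Proof.* All implied constants depend only on $g$. The polynomial

$$F(y)=\langle\psi|\prod_{l=1}^mW_l\,y^{K_l}W_l^\dagger|\psi\rangle$$

is bounded by one on the unit disk. We want $F(0)$, and we have $F(e^{s/m})=e^{\varphi(1,s)}$. We apply Lemma 5 three times.

1. *In $y$.* Take nodes $e^{s/m}$, with $s$ equally spaced in $[-s_1/2,-s_1/4]$. Both $1-\rho$ and $a$ are of order $1/m$. We need $O(m\log(1/\epsilon))$ values $\varphi(1,s)$, each to accuracy $\delta_1=\epsilon^{O(m\log(m+1))}$.

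2. *In $s$.* Map the disk $|s|<s_1$ conformally onto the unit disk, sending the required point to zero. Take equally spaced nodes on $i[0,s_1/2]$. Here $B=CN$, while $\rho$ and $a$ are constants. We need $\varphi(1,i\vartheta)$ at $O(\log(N/\delta_1))$ nodes, to accuracy $\delta_2=(\delta_1/N)^{O(1)}$.

3. *In $z$.* Fix an open lens that contains $[0,1]$ and lies within distance $\eta$ of it. Map the lens conformally onto the disk, sending $1$ to zero. Take equally spaced nodes on $[0,z_0]$, where $z_0=g_0/(2(m+1)g)$. Now $\rho$ is a constant and $a$ is of order $1/m$. We need $\varphi(z,i\vartheta)$ at $O(\log(N/\delta_2))$ nodes, to accuracy $\delta_3=(\delta_2/N)^{O(\log(m+1))}$.

At the final nodes, $f(z,i\vartheta)$ is a known phase times the amplitude of a circuit of strength at most $g_0$. The orbital rotations in this circuit come from the factors $e^{i\vartheta K_l/m}$. Their product has a one-particle matrix within $\vartheta\le1/4$ of the identity. Thus Proposition 3 applies and gives $f$ to relative error $\delta_3/2$.

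To select the branch of the logarithm, follow $\vartheta$ from zero on a grid of spacing $c/N$, with $c$ sufficiently small. This works because Cauchy's estimate gives $|\partial_s\varphi|=O(N)$. The total time is $(N/\epsilon)^{O(m\log^2(m+1))}$. ∎

In particular, every $|S_{ij}|$ can be estimated in polynomial time, whatever the number of references.

### C. Postprocessing: assembling the matrices

*Proof of Theorem 1.* A *cycle product* is an expression

$$\langle\psi_{i_0}|O_1|\psi_{i_1}\rangle\langle\psi_{i_1}|O_2|\psi_{i_2}\rangle\cdots\langle\psi_{i_{k-1}}|O_k|\psi_{i_0}\rangle,\qquad O_l\in\{1,\hat H\}.$$

By Eq. (5), it is a combination of $N^{O(k)}$ quantities covered by Theorem 6, each with $m\le3k$.

First estimate all $|S_{ij}|^2$ and $|H_{ij}|^2$ to accuracy $\epsilon^2/4$. Join $i$ and $j$ if either estimate is at least $\epsilon^2/2$, and label the edge by one such entry. Edge entries have modulus at least $\epsilon/2$. Entries between different components have modulus below $\epsilon$, and we set them to zero.

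Choose a spanning forest. There is a rephasing of the references that makes all its edge entries positive. Now take any entry within a component and multiply it by the edge entries on the tree path that closes it. The result is a cycle product with at most $M$ factors, which is invariant under rephasing. Dividing this product by the moduli of the edge entries recovers the rephased entry.

Accuracy $(\epsilon/N)^{O(M)}$ in the cycle products and squared moduli suffices for these divisions. Theorem 6 then gives the stated time. ∎

## V. Comparison with Earlier Algorithms

Table I compares polynomial-time classical algorithms. For our algorithms, the precision is inverse-polynomial and additive, as it is for the Hadamard test.

| Method | States or circuits | Quantity |
|---|---|---|
| Ref. [6] | Products of disjoint electron pairs, with an orbital rotation | Overlaps and transition elements |
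| Ref. [8] | One Jastrow layer | Diagonal energy |
| Ref. [10] | Lattice dynamics with sufficiently weak interactions | Local expectation values |
| Ref. [13] | Constant-depth qubit circuits | Output probabilities |
| Theorem 6 | Any fixed strength, arbitrary orbital rotations | Output probabilities and overlap moduli |
| Theorem 1 | The same, with fixed $M$ | $\mathbf S,\mathbf H$ up to rephasing |
| Theorem 2 | Weak dressing, any $M$ | $\mathbf S,\mathbf H$ with phases |

*Table I. Scope of the classical algorithms.*

In a dual-rail encoding, single-qubit gates are orbital rotations, and a layer of controlled-$Z$ gates has strength $\pi$. Theorem 6 therefore contains a randomized algorithm for the problem of Ref. [13]. It extends that result to continuous evolution and to circuits in which every orbital is coupled to every other between layers.

Neither additive error nor a restriction on the strength can simply be dropped. Relative-error estimation is GapP-hard for an orbital rotation applied to four-mode magic states [5], and such states have constant strength. At polynomial strength, additive estimation is BQP-hard [5].

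Reference [5] also conjectures that a constant number of Jastrow layers defeats dequantization by mid-circuit sampling. Our algorithm does not sample the reference states, so it does not refute that conjecture. It does show that the conjecture cannot imply hardness of fixed-size NOQE problems when the Jastrow matrices have bounded absolute row sums.

These results are asymptotic. The threshold $g_0$ supplied by the proof is very small, and $C(g)$ grows very rapidly. A large polynomial quantum advantage remains possible. Correlators whose strength grows with $N$, such as generic dense Jastrow layers with entries of order one, are not covered.

## VI. Summary and Outlook

We have shown that unrelated orbital bases, together with an extensive amount of correlation, do not suffice to make NOQE classically hard. For a fixed number of references, a superpolynomial advantage requires the correlation strength per orbital to diverge. For sufficiently weak dressing, increasing the number of references does not help either.

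One case remains open. At large fixed strength, we do not compute the absolute phase of an amplitude, and closing long cycles causes the dependence on $M$ in Theorem 1. The running time stays quasi-polynomial for polylogarithmic $M$. It would be interesting to know whether the phases around polynomially long cycles are classically hard.

---

# APPENDIX

Appendix A proves Proposition 3, and Appendix B proves Proposition 4. The two are independent.

## Appendix A: The Perturbative Estimator

We bound differential operators on an exterior algebra in Sec. A.2 and estimate their products in Sec. A.3. In Sec. A.4 we expand the amplitude in such products.

### A.1 Preliminaries

Let $E$ be a finite-dimensional Hilbert space. For $P$ in the exterior algebra $\Lambda(E)$, let $\|P\|$ be the **operator norm** of multiplication by $P$ on the Hilbert space $\Lambda(E)$. This norm is submultiplicative. On scalars and vectors it agrees with the usual norm.

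A linear map $A$ induces a substitution homomorphism $\Lambda(A)$. An isometric embedding preserves $\|P\|$, and an orthogonal projection acts by compression. Every contraction is a composition of these two kinds of map, so it does not increase $\|P\|$. For $P$ homogeneous of degree $d$, rescaling gives

$$\|\Lambda(A)P\|\le\|A\|^d\|P\|. \tag{A1}$$

Let $\partial(v)$ be the odd derivation with $\partial(v)e=\langle v,e\rangle$. An *elementary operator of type $(a,b)$* is

$$\mathcal D=\sum_xu_x^1\wedge\cdots\wedge u_x^a\wedge\partial(v_x^1)\cdots\partial(v_x^b),$$

where all the families are contractive, $b\ge1$, and $q=a+b$ is even and at most $8$.

### A.2 A bound linear in the degree

**Lemma A1.** *There is an absolute constant $C_0\ge1$ such that $\|\mathcal DP\|\le C_0d\|P\|$ for every elementary $\mathcal D$ and every homogeneous $P$ of even degree $d$.*

*Proof.* After scaling by $q^{-1/2}$, the union of the $q$ families is contractive. It is therefore the projection of an orthonormal family in a larger space. By Eq. (A1), at the cost of a factor $q^{q/2}$, we may assume that all the vectors are orthonormal. Then $\mathcal D=\sum_x\mathcal D_x$, with commuting terms acting on disjoint blocks of $q$ generators.

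Fix a block with generators $\xi_1,\dots,\xi_q$. Write any even element as $Q=\sum_S\xi^SQ_S$, where the $Q_S$ do not involve the block. Let $T$ index the multiplied generators and $B$ the differentiated ones. Then $\mathcal D_xQ=\pm\xi^TQ_B$.

On $\Lambda(\text{block})\otimes\Lambda(\text{rest})$, the term $\xi^SQ_S$ acts as $Y_S\otimes Q_S$, where $Y_S=\xi^S(-1)^{|S|\deg}$ is a contraction. Taking the expectation in the block vector $(1+\bar\zeta\xi^B)/\sqrt2$ gives

$$\|Q_\emptyset+\tfrac12\zeta Q_B\|\le\|Q\|\qquad(|\zeta|=1).$$

By the spectral theorem, $\|1\otimes Q_\emptyset+\frac12Y\otimes Q_B\|\le\|Q\|$ for every unitary $Y$. By convexity, the same holds for every contraction $Y$. Hence

$$\|Q_\emptyset+w\mathcal D_xQ\|\le\|Q\|\qquad(|w|\le1/2). \tag{A2}$$

Let $\mathcal S_x(\zeta)$ multiply the generators of the block by $\zeta$. For $0<r<1$, the map $\mathcal S_x(r)$ is the average of the isometries $\mathcal S_x(e^{i\theta})$ against the Poisson kernel, which is at least $(1-r)/2$. Their uniform average is $Q\mapsto Q_\emptyset$. Splitting off this uniform part and using Eq. (A2), we find that

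$$(1+z\mathcal D_x)\mathcal S_x(r)=\mathcal S_x(r)+zr^b\mathcal D_x$$

is a contraction on even elements whenever $|z|\le(1-r)/4$.

Compose these maps over all blocks, and scale the remaining generators by $r$. This gives

$$\Big\|\prod_x(1+z\mathcal D_x)P\Big\|\le r^{-d}\|P\|.$$

For $d\ge2$, take $r=d/(d+1)$. Cauchy's estimate bounds the coefficient of $z$ by $4e(d+1)\|P\|$. For $d=0$, we have $\mathcal DP=0$. ∎

### A.3 Estimating a product of elementary operators

A *word* $w$ is a composition of substitutions and elementary operators of types $(3,1)$, $(2,2)$ and $(0,2)$. Fix the degree of its input and put $C_1=4C_0$. The *size* $|w|$ is a product with one factor per step. The factor is $\|A\|^d$ for $\Lambda(A)$ and $C_1d$ for an elementary operator, where $d$ is the degree entering that step.

**Lemma A2.** *Let $P$ be an explicitly given homogeneous element of degree four. Let $w$ be a word of length $k$ such that $wP$ has degree zero. Then $wP$ has an unbiased estimator with second moment at most $|w|^2\|P\|^2$. One sample costs $2^{O(k)}\mathrm{poly}(\dim E)$ operations.*

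*Proof.* An operator of type $(3,1)$ is an even derivation, and we leave it unchanged. An operator of type $(a,2)$ can be written as $\sum_xA_xB_x$, where $B_x=\partial(v_x^2)$ and the $A_x$ are odd derivations. Replace it by

$$\hat{\mathcal D}=\Big(\sum_xs_xA_x\Big)\Big(\sum_y\bar s_yB_y\Big),$$

where the $s_x$ are independent uniform fourth roots of unity, drawn afresh at each step. The resulting word $\hat w$ satisfies $\mathbb E\hat w=w$.

*Second moment.* Introduce a conjugate replica $\bar E$. In $\Lambda(E\oplus\bar E)$ we have $|\hat wP|^2=\hat w\bar{\hat w}(P\wedge\bar P)$, and

$$\mathbb E\,\hat{\mathcal D}\bar{\hat{\mathcal D}}=\mathcal D\bar{\mathcal D}-\Big(\sum_xA_x\bar A_x\Big)\Big(\sum_yB_y\bar B_y\Big)-\sum_xA_xB_x\bar A_x\bar B_x .$$

Each term is a product of at most two elementary operators. By Lemma A1, the sum has norm at most $(C_1d)^2$ on degree $2d$. The same bound holds for $\mathcal D\bar{\mathcal D}$ at a step of type $(3,1)$. Substitutions are covered by Eq. (A1). Independence of the steps gives the claimed second moment.

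*Evaluation.* The word $\hat w$ consists of substitutions and at most $2k$ derivations. To each derivation $\delta$, assign an auxiliary supercommuting variable $\theta$ of the same parity, with $\theta^2=0$. These variables generate an algebra of dimension at most $4^k$.

We maintain a homomorphism $\chi$ from $\Lambda(E)$ to this algebra, stored by its values on the generators. Initially these values are zero. Read $\hat w$ from left to right. At a substitution, replace $\chi$ by $\chi\circ\Lambda(A)$. At a derivation, replace it by $\chi+\theta\,\chi\circ\delta$, which is again a homomorphism by the Leibniz rule.

Each update evaluates polynomials of degree at most three. At the end, the coefficient of the product of all auxiliary variables in $\chi(P)$ equals $\hat wP$, up to a known sign. ∎

### A.4 Expansion of the amplitude

Let $E$ be the span of the fields $a_p,a_p^\dagger$, taken as an orthonormal basis. Let $O,O'$ be the occupied spaces of $\Phi,\Phi'$, and set

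$$E_R=a^\dagger(O)\oplus a(O^\perp),\qquad E_L=a^\dagger(O'^\perp)\oplus a(O').$$

Fields in $E_R$ annihilate $|\Phi\rangle$, and fields in $E_L$ annihilate $\langle\Phi'|$. By the angle assumption, $E=E_L\oplus E_R$. The associated projections $\pi_L,\pi_R$ have norm at most $1/\cos\theta_{\max}\le\sqrt{10}$.

For $P\in\Lambda(E)$, let $\mathrm N(P)$ denote ordinary normal ordering. Let ${:}P{:}$ denote the ordering with $E_L$ to the left of $E_R$. Wick's theorem gives $\mathrm N(P)={:}e^\Delta P{:}$, where $\Delta$ contracts pairs of fields using the difference of the two contraction matrices. This difference has norm at most $1+\sqrt{10}$. Thus $\Delta$ is a bounded multiple of an elementary operator of type $(0,2)$.

For a unit interaction $V$ and even $P$, Wick's theorem also gives

$$[V,\mathrm N(P)]=\sum_{\nu=1}^6\mathrm N(\mathcal D_\nu P). \tag{A3}$$

Indeed, in $V\mathrm N(P)$ one contracts one or both annihilators of $V$. In $\mathrm N(P)V$ one contracts one or both creators. The uncontracted terms cancel. Four of the $\mathcal D_\nu$ have type $(3,1)$, and two have type $(2,2)$.

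Let $W_t$ be the evolution up to time $t\le g$, and put $Z_t=\langle\Phi'|W_t|\Phi\rangle$. Define

$$\omega(P)=\begin{cases}\langle\Phi'|W_t\,{:}P{:}|\Phi\rangle,&P\in\Lambda(E_L),\\ \langle\Phi'|{:}P{:}\,W_t|\Phi\rangle,&P\in\Lambda(E_R).\end{cases}$$

On scalars, both definitions give $\omega(P)=Z_tP$.

Take $P\in\Lambda(E_L)$ homogeneous of even degree $d\ge2$. Move ${:}P{:}$ through $W_t$, and discard the terms that annihilate the bra. This gives

$$\omega(P)=\omega\big(\Lambda(\pi_R)\,e^\Delta\alpha\,e^{-\Delta}P\big), \tag{A4}$$

where $\alpha$ is conjugation by $W_t$, expressed on normal-ordered symbols. We call this a *round*. For $P\in\Lambda(E_R)$ there is an analogous round, with $\alpha^{-1}$ and $\pi_L$.

Expand $\alpha$ in its Dyson series. **Only orders $n\ge d/4$ contribute to Eq. (A4).** To see this, give $E_L$ grade $+1$ and $E_R$ grade $-1$. This grading respects the anticommutation relations. Each commutator with $V$ changes the grade by at most four. For $n<d/4$ the result therefore has positive grade, so every ordered monomial contains a field in $E_L$. Such monomials are removed by $\Lambda(\pi_R)$. The other kind of round is symmetric.

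Since $d\le4n$, all degrees in a contributing term of order $n$ are at most $6n$. Now expand the two exponentials in Eq. (A4), and use Eq. (A3). Write each time integral as $t^n/n!$ times an expectation over ordered times and unit interactions. The order-$n$ term becomes a sum of $2^{O(n)}$ expectations of words of length $O(n)$. The sum of their absolute coefficients times their sizes is at most

$$\frac{(6g)^n}{n!}\,(6C_1n)^n\,e^{O(n)}\le(C_2g)^n, \tag{A5}$$

for an absolute constant $C_2\ge1$. The factor $e^{O(n)}$ accounts for $e^{\pm\Delta}$ and the substitution. We set $g_0=1/(4C_2)$.

### A.5 Final result

Let $P_t$ be the normal-ordered symbol of $V(t)$. Then

$$\dot Z_t=-i\,\omega\big(\Lambda(\pi_R)e^\Delta P_t\big).$$

The symbol of a unit interaction has norm at most $\sum_x|u_x^1|\,|u_x^2|\le N$.

Apply rounds repeatedly to all terms of positive degree, setting scalars aside as they appear. By Eq. (A5), the terms remaining after $j$ rounds have total norm $O(N3^{-j})$. Their contribution tends to zero, since $\omega$ is a fixed functional on a finite-dimensional space.

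We obtain $\dot Z_t=\lambda_tZ_t$, where $\lambda_t$ is $-i$ times the sum of the scalars. In particular, $\lambda_t$ is bounded, and

$$Z_g=\langle\Phi'|\Phi\rangle\exp\int_0^g\lambda_t\,dt\ne0 .$$

There are at most $2^k$ ways to divide a total order $k$ among rounds. Hence order $k$ contributes $2^{O(k)}$ expectations of words of length $O(k)$. The sum of their absolute coefficients times their sizes is $O(2^{-k})$.

Truncate at $k=\log_2(N/\epsilon)+O(1)$. Draw $t$ uniformly. For every retained term, draw its times and unit interactions, including one from $P_t$, and apply Lemma A2. By Minkowski's inequality, the sum has second moment $O(N^2)$, and it costs $\mathrm{poly}(N/\epsilon)$ operations.

Averaging $O(N^2/\epsilon^2)$ samples gives $\int\lambda_t\,dt$ to accuracy $\epsilon/2$. The prefactor $\langle\Phi'|\Phi\rangle$ is a determinant. This proves Proposition 3. ∎

## Appendix B: The Zero-Free Region

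Section B.2 shows that the operators $A_l(z)$ have exponentially small high-degree parts, in a seminorm defined in Sec. B.1. Section B.3 shows that this property excludes zeros.

### B.1 Preliminaries

In this appendix, $\|\cdot\|$ is the operator norm on fermionic Fock space. We use Bernstein's inequalities in the following form. Let $h$ be a finite exponential sum with frequencies in $[-b,b]$, taking values in a seminormed space. If its seminorm is at most $B$ on the real line, then that of $h'$ is at most $bB$ there. At complex $\theta$, the seminorm of $h(\theta)$ is at most $e^{b|\operatorname{Im}\theta|}B$.

For a subspace $X$ of modes, let $\deg_XP$ be the degree of $P$ as a polynomial in the fields of $X$. For an even operator $B$ supported on $X$, define

$$L_X(B)=\sup_{d\ge1}\ \sup_{\deg_XP\le d}\frac{\|[B,P]\|}{d\,\|P\|}. \tag{B1}$$

Here $P$ may depend **arbitrarily** on any finite number of additional modes. Enlarging $X$ does not increase $L_X(B)$. We omit the subscript when $X$ is the physical system.

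Unitary linear changes of the fields preserve $L$. For a counting operator $K$, the function $e^{i\theta K}Pe^{-i\theta K}$ has frequencies in $[-d,d]$, so $L(K)\le1$.

For a Majorana operator $\gamma$, the contraction $B\mapsto(B+\gamma B\gamma)/2$ moves $B$ by at most $L(B)/2$. The composition of all $2N$ such maps sends $B$ to its normalized trace. Telescoping gives

$$\|B-2^{-N}\operatorname{Tr}B\|\le NL(B). \tag{B2}$$

Finally, define

$$\|B\|_\kappa=\inf\Big\{\sum_be^{\kappa b}L(B_b):\ B=\sum_bB_b,\ B_b\text{ even},\ \deg B_b\le b\Big\}.$$

### B.2 Spreading of counting operators

**Lemma B1.** *Let $V$ be a unit interaction, let $\deg P\le d$, and let $B$ be even with $\deg B\le b$. Then*

$$\|[V,P]\|\le32d\|P\|,\qquad L([V,B])\le256\,b\,L(B).$$

*Proof.* As in Lemma A1, the vectors $u_x^j/2$ are projections of orthonormal vectors in a space with extra modes. Choose these modes to be unused by $P$. Let $\tilde V$ be the interaction (1) built from the orthonormal vectors. Compression onto the vacuum of the extra modes sends $\tilde V$ to $V/16$, and it commutes with multiplication by $B$ and $P$.

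Write $\tilde V=G_1+iG_2$ with $G_1,G_2$ Hermitian. Each $G\in\{G_1,G_2\}$ is a sum of even operators on disjoint four-mode blocks, with spectra in $[-\frac12,\frac12]$. A monomial of degree $d$ meets at most $d$ blocks. Thus $e^{i\theta G}Pe^{-i\theta G}$ has frequencies in $[-d,d]$, and $\|[G,P]\|\le d\|P\|$. This proves the first inequality.

For the second, consider $h(\theta)=[e^{i\theta G}Be^{-i\theta G},P]$. Its frequencies lie in $[-b,b]$. Conjugation by $e^{i\theta G}$ multiplies degrees by at most eight, so for real $\theta$,

$$\|h(\theta)\|=\|[B,e^{-i\theta G}Pe^{i\theta G}]\|\le8d\,L(B)\|P\|.$$

Bernstein's inequality gives $\|[[G,B],P]\|\le8bd\,L(B)\|P\|$. Summing over the two choices of $G$ and compressing proves the claim. ∎

**Lemma B2.** *For each $g$ there are $\kappa\in(0,1]$, $\eta>0$ and $C$ with the following property. For every evolution (4) of strength at most $g$, every counting operator $K$, and $\operatorname{dist}(z,[0,1])<\eta$,*

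$$\|W(z)KW(z)^{-1}\|_\kappa\le C .$$

*Proof.* First consider an evolution $U(z)$ of duration at most a small absolute constant $h_0$, with $|z|\le2$. A commutator with $V$ raises the degree by at most two. On an input of degree $b\ge1$, Lemma B1 bounds the $n$th Dyson term, in either $\|\cdot\|$ or $L$, by the factor

$$\frac{\big(512h_0(b+2n)\big)^n}{n!}\le4^{-n}\qquad(n\ge b). \tag{B3}$$

Such a term has degree at most $3n$.

Let $z$ be real and $\deg P\le d$. By unitarity and Eq. (B3), the part of $U^\dagger PU$ up to order $d$ has norm at most $2\|P\|$. Its degree is at most $3d$. Adding the tail gives

$$\|[B,U^\dagger PU]\|\le\Big(6d+\sum_n3n4^{-n}\Big)L(B)\|P\|.$$

Therefore $L(UBU^\dagger)\le8L(B)$.

Now let $\deg B\le b$, and let $T(z)$ be the part of $U(z)BU(z)^{-1}$ up to order $b$. It has degree at most $3b$ in the fields and at most $b$ in $z$. On $[-2,2]$ we have $L(T(z))\le9L(B)$.

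Put $z=2\cos\theta$. If $z$ is within $\eta\le1/4$ of $[0,1]$, then $|\operatorname{Im}\theta|\le\eta$. Bernstein's inequality gives $L(T(z))\le9e^{\eta b}L(B)$. Combining this with the tail bound (B3), we obtain

$$\|U(z)BU(z)^{-1}\|_{\kappa'/4}\le11\,\|B\|_{\kappa'}\qquad(4\eta\le\kappa'\le1).$$

Start from $\|K\|_1\le e^2$, and iterate over $J=\lceil g/h_0\rceil$ intervals. The lemma follows with $\kappa=\eta=4^{-J}$. ∎

### B.3 Absence of zeros

**Lemma B3.** *For each $\kappa\in(0,1]$ there is $s_0>0$ with the following property. Let $A(\tau)$, $0\le\tau\le1$, be piecewise constant even operators with $\|A(\tau)\|_\kappa\le1$. They need not be Hermitian. Put $Y=\mathcal T\exp(s\int_0^1A)$. Then $\langle\Phi|Y|\Phi\rangle\ne0$ for every determinant $\Phi$ and all $|s|<s_0$.*

*Proof.* After a linear change of fields, we may assume that $\Phi$ is the vacuum $|0\rangle$. Let $K$ be the corresponding number operator. Put $\lambda=\kappa/4$ and $x=e^{-\lambda}$.

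*Step 1: an invariant functional.* Consider a normal-ordered monomial with $p$ creators and $q$ annihilators. Let $\mathcal E$ multiply it by $x^{p+q}$. The map $\sigma(Q)=x^KQx^{-K}$ multiplies it by $x^{p-q}$. Consequently,

$$\langle0|\,\sigma\mathcal E(Q)=\langle0|Q,\qquad \mathcal E\sigma^{-1}(Q)\,|0\rangle=Q|0\rangle .$$

Let $\alpha(Q)=YQY^{-1}$ and $\omega(Q)=\langle0|QY|0\rangle$. Apply the first identity, move the operator through $Y$, apply the second identity, and move it back. This gives

$$\omega\circ\mathcal M=\omega,\qquad \mathcal M=\alpha\,\mathcal E\,\beta\,\mathcal E,\qquad\beta=\sigma^{-1}\alpha^{-1}\sigma . \tag{B4}$$

The map $\beta$ is conjugation by the time-ordered exponential of $-s\,\sigma^{-1}(A(1-\tau))$. By Bernstein's inequality, $L(\sigma^{-1}B)\le e^{\lambda b}L(B)$ when $\deg B\le b$. Thus both $\alpha$ and $\beta$ have generators of the form $s\sum_bB_b(\tau)$, with

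$$\deg B_b\le b,\qquad\sum_be^{3\kappa b/4}L(B_b(\tau))\le2. \tag{B5}$$

Our aim is to bound $\langle0|\mathcal M^JQ|0\rangle$ uniformly in $J$, for even $Q$.

*Step 2: dilation.* Introduce registers $0,\dots,2J$, each containing $N$ modes. For a real unit vector $v$, let $Q[v]$ be obtained from $Q$ by substituting $a_p\mapsto\sum_jv_ja_{p,j}$. Set

$$v_0=e_0,\qquad v_t=xv_{t-1}+\sqrt{1-x^2}\,e_t .$$

Then $\langle v_t,v_u\rangle=x^{|t-u|}$. Hence $v_{t-1}-xv_t$ is orthogonal to every $v_u$ with $u\ge t$. Taking the vacuum expectation in that direction changes $Q[v_{t-1}]$ into $(\mathcal EQ)[v_t]$. By induction,

$$\langle0|\mathcal M^JQ|0\rangle=\langle0|\big(\alpha[v_{2J}]\,\beta[v_{2J-1}]\cdots\alpha[v_2]\,\beta[v_1]\big)(Q[v_0])|0\rangle . \tag{B6}$$

We regard the right side as a single evolution over $0\le\tau\le2J$. For $t-1<\tau\le t$, its generator is $s\sum_bB_b(\tau)[v_t]$.

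*Step 3: earlier insertions have decaying influence.* For $0\le j\le t$, let $v_{t,j}$ be the normalized restriction of $v_t$ to registers $t-j,\dots,t$. For $j\ge1$, the angle between $v_{t,j}$ and $v_{t,j-1}$ is at most the angle between $v_t$ and $v_{t,j-1}$. The latter equals $\arcsin x^j\le2x^j$.

Let $B$ be even, of degree at most $b\ge1$, and write

$$B[v_t]=B[v_{t,0}]+\sum_{j=1}^t\big(B[v_{t,j}]-B[v_{t,j-1}]\big).$$

The $j$th term is supported on registers $t-j,\dots,t$. Along a great circle in these registers, $B[v]$ is a trigonometric polynomial of degree at most $b$. Its seminorm (B1), relative to these registers, is at most $L(B)$. By Bernstein's inequality, the $j$th term has seminorm at most $2bx^jL(B)$.

Let $P$ be a nested commutator occurring in the Dyson expansion of Eq. (B6). Suppose it contains insertions of degrees $b_i$ at times $\tau_i\le\tau$. Count $Q$ as an insertion of degree $b_0=\deg Q$ at time zero. Insertion $i$ involves only registers up to $t_i=\lceil\tau_i\rceil$. The degree of $P$ in registers $t-j,\dots,t$ is therefore at most $\sum_{i:\,t_i\ge t-j}b_i$.

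Summing over $j$ gives

$$\|[B[v_t],P]\|\le C_\kappa\,b\,L(B)\,D(\tau)\,\|P\|,\qquad D(\tau)=\sum_ib_ie^{-\lambda(\tau-\tau_i)}, \tag{B7}$$

where $C_\kappa=2e^\lambda/(1-x)$.

*Step 4: summing the expansion.* Give each history of insertions the weight obtained by multiplying the factors

$$|s|\,C_\kappa\,b_i\,L(B_{b_i}(\tau_i))\,D(\tau_i^-).$$

Let $\Xi(\tau)$ be the sum and integral, over histories up to time $\tau$, of this weight times $e^{\kappa D(\tau)/2}$. Between insertions, $\dot D=-\lambda D$. An insertion of degree $b$ increases $D$ by $b$. Thus each history contributes to $\dot\Xi$ its contribution to $\Xi$, multiplied by

$$D(\tau)\Big(-\frac{\kappa\lambda}2+|s|C_\kappa\sum_bb\,e^{\kappa b/2}L(B_b(\tau))\Big).$$

By Eq. (B5), the sum over $b$ is at most $8/\kappa$. Therefore $\dot\Xi\le0$ when

$$|s|\le s_0:=\kappa^2\lambda/(16C_\kappa).$$

To justify this calculation, first allow at most $k$ insertions, which only removes positive terms from the derivative. Then let $k\to\infty$. Since $e^{\kappa D/2}\ge1$, Eq. (B7) gives

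$$|\langle0|\mathcal M^JQ|0\rangle|\le e^{\kappa\deg Q/2}\|Q\|\qquad(|s|\le s_0). \tag{B8}$$

*Step 5: conclusion.* At $s=0$, the map $\mathcal M=\mathcal E^2$ has a simple eigenvalue $1$, and all its other eigenvalues lie inside the unit disk. Also, $\mathcal M1=1$ for every $s$. For $s$ in some neighborhood of zero, possibly depending on $N$, it follows that $\mathcal M^JQ$ converges to a scalar $c_s(Q)$. Equation (B4) then gives

$$\omega(Q)=c_s(Q)\,\langle0|Y|0\rangle . \tag{B9}$$

By Eq. (B8) and Vitali's theorem, $c_s(Q)$ extends analytically to $|s|<s_0$. Equation (B9) holds throughout this disk by the identity theorem. A zero of $\langle0|Y|0\rangle$ would force $\omega$ to vanish on all even operators. This is impossible, because $\omega(Y^{-1})=1$. ∎

### B.4 Final result

The product $W_0(z)^{-1}W_l(z)$ has the form (4), with strength at most $2g$. Lemma B2 gives $\|A_l(z)\|_\kappa\le C$ within distance $\eta$ of $[0,1]$, with constants depending only on $g$.

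The product in Eq. (6) is a time-ordered exponential over unit time whose generator takes the values $sA_l(z)$. By Lemma B3, $f(z,s)\ne0$ for $|s|<s_0/C$. The function $f$ is entire and the domain is convex, so $\varphi$ is jointly analytic.

Similarity transformations preserve the trace. Equation (B2) therefore gives $\|A_l(z)\|\le(C+1)N$, and hence

$$\operatorname{Re}\varphi(z,s)\le(C+1)N|s|.$$

Since $\varphi(z,0)=0$, the Borel–Carathéodory inequality gives $|\varphi|=O(N)$ for $|s|<s_1:=\min\{1/2,\ s_0/(2C)\}$. This proves Proposition 4. ∎
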